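# Discrimination Limits of Pure Accuracy and Their Connection With the Multiplication Table

Claude

*Autonomous unpublished manuscript*

**Abstract**—Pure accuracy (PA), which coincides with Cohen's κ, is known to separate almost all pairs of confusion matrices that accuracy cannot separate. In this paper, we determine how far this advantage extends over the binary confusion matrices with $N$ instances. We count the unseparated pairs exactly. Their share is asymptotic to $40\ln N/(\pi^2N^2)$ for odd $N$ and twice that for even $N$. Although there are about $N^3/6$ matrices, the number of PA values has order $N^3/((\ln N)^{\delta}(\ln\ln N)^{3/2})$, where $\delta=0.086\ldots$ is the exponent of the multiplication table problem. No function of accuracy and random accuracy improves this number by more than a factor $1+o(1)$. A uniformly random matrix shares its PA value with $(\ln N)^{\ln 4-1+o(1)}$ others, and the logarithm of this number is asymptotically normal. In addition, we show that the limit can be passed by correcting balanced accuracy instead, and that a known class distribution removes the ties of almost all matrices.

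**Index Terms**—Cohen's κ, discrimination ability, lower bound, multiplication table problem, pure accuracy

## 1 Introduction

A performance measure compresses a confusion matrix into one number. Whenever two matrices receive the same number, the difference between them is lost to every decision based on that measure. Accuracy loses a great deal in this way, because it assigns only $N+1$ values to about $N^3/6$ matrices. It is natural to ask how much a better measure can retain.

In machine learning, Huang and Ling [2] compared measures by counting the pairs that one separates and another does not. Wang et al. [1] applied this kind of comparison to pure accuracy (PA), which discounts the accuracy expected from random prediction and equals Cohen's κ [3]. They showed that PA separates almost all pairs of matrices with equal accuracy, and presented this as one of its two advantages. Their statement gives no rate. It also leaves open whether PA separates almost every matrix from all others, up to symmetry, and whether another normalization would do better.

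In statistics, several indices are known to coincide with κ after correction for chance [4]. The behavior of κ has been examined by enumerating small matrices [5], and ties of weighted κ have been studied with fixed margins [6]. We know of no earlier determination of the order of the number of values of κ.

In number theory, Erdős [7] showed that the $N\times N$ multiplication table has only $o(N^2)$ distinct entries, because a typical product has twice as many prime factors as a typical integer. Ford [8] found the exact order. Representations of an integer as a product can be counted by weighting it according to its prime factors [9], and the exponent $\ln 4-1$ is familiar from work on product sets [10]. We use these results and ideas. They do not by themselves determine the ties of PA, which is a ratio with a *shifted* product in its denominator. We also have to control the coincidences between such ratios.

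Our contributions are the following.

- First, we give an exact formula for the pairs that PA fails to separate in the setting of [1], and hence the exact rate of convergence.
- Second, we determine the order of the number of PA values. We prove that PA is asymptotically optimal among all functions of accuracy and random accuracy, and we obtain a central limit theorem for the logarithm of the number of ties.
- Third, we show that the upper bound persists for the pure versions of precision, recall and the F-measure. It fails for balanced accuracy, and almost all matrices lose their ties when the class distribution is known.

Section 2 introduces PA and its product form. Section 3 presents the limits of its discrimination ability, and Section 4 examines two ways of passing them. Section 5 concludes. Complete proofs are in the Supplementary Material after the references.

## 2 Pure Accuracy and Its Product Form

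We consider binary classification of $N$ instances. A confusion matrix, or *table*, is a quadruple $T=(a,b,c,d)$ of nonnegative integers with sum $N$, arranged as in Table 1. The set $\mathcal T_N$ of all tables has $\binom{N+3}{3}$ elements.

**TABLE 1. Confusion Matrix of Counts**

| | $Y=+1$ | $Y=-1$ | Total |
|---|---|---|---|
| $h(X)=+1$ | $a$ | $b$ | $Nq$ |
| $h(X)=-1$ | $c$ | $d$ | $N(1-q)$ |
| Total | $N_+=Np$ | $N_-=N(1-p)$ | $N$ |

We write $f\ll g$ for $f=O(g)$, and $f\asymp g$ if both $f\ll g$ and $g\ll f$. Asymptotic statements refer to $N\to\infty$.

### 2.1 The Definition of Pure Accuracy

**Definition 1 ([1]).** *Let $CM$ be a consistency measure whose maximal value is the constant $C_{\max}$. Let $RCM$ be its mean when the $a+b$ positive predictions are assigned to instances uniformly at random. The pure version of $CM$ is*

$$PCM=\frac{CM-RCM}{C_{\max}-RCM}.\tag{1}$$

For the accuracy $A=(a+d)/N$, this gives the random accuracy and the pure accuracy

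$$RA=pq+(1-p)(1-q),\qquad PA=\frac{A-RA}{1-RA}.\tag{2}$$

The denominator vanishes only for the two error-free tables with $a=N$ or $d=N$. We set $PA=1$ for them.

**Definition 2.** *An $(A,RA)$-measure is an arbitrary function of the pair $(A,RA)$. The function may depend on $N$.*

Examples are PA, the difference $A-RA$, and the pair $(A,PA)$.

### 2.2 The Product Form of Pure Accuracy

Define the number of errors and the two centered margins by

$$L=b+c,\qquad u=N(2p-1),\qquad v=N(2q-1).$$

**Lemma 1.** *A table is determined by $(L,u,v)$. The possible pairs $(u,v)$ are the integer pairs in $[-N,N]^2$ with $u\equiv v\equiv N \pmod 2$. Each occurs in exactly $(N-\max\{|u|,|v|\})/2+1$ tables. Moreover, $RA=(1+uv/N^2)/2$. If $L\ge1$, then $1\le N^2-uv\le 2N^2$ and*

$$PA=1-\frac{2NL}{N^2-uv}.\tag{3}$$

By Lemma 1, an $(A,RA)$-measure sees the margins only through the product $uv$. Exchanging $u$ and $v$, or changing both signs, gives at most four tables that are tied by symmetry. Other factorizations of $uv$ give further ties, as Table 2 illustrates.

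**TABLE 2. An Example of Ties With $N=100$**

| $(a,b,c,d)$ | $(u,v)$ | $uv$ | A | PA | F-measure |
|---|---|---|---|---|---|
| (16, 10, 10, 64) | (−48, −48) | 2304 | 0.8 | 231/481 | 0.615 |
| (15, 3, 17, 65) | (−36, −64) | 2304 | 0.8 | 231/481 | 0.600 |
| (14, 0, 20, 66) | (−32, −72) | 2304 | 0.8 | 231/481 | 0.583 |

## 3 The Discrimination Ability of PA

In this section, tables range over all of $\mathcal T_N$. The case of a fixed class distribution is treated in Section 4.2.

### 3.1 An Existing Result and Its Exact Rate

Consider the sets of ordered pairs

$$\mathcal Q=\{(T,T'):A(T)=A(T')\},\qquad \mathcal P=\{(T,T')\in\mathcal Q:PA(T)\ne PA(T')\}.$$

**Theorem 1 ([1, Theorem 3], in ratio form).** *We have $|\mathcal P|/|\mathcal Q|\to1$.*

The remaining pairs can be counted with Pillai's function $G(n)=\sum_{i=1}^n\gcd(i,n)$. Let $\epsilon_N=1$ for odd $N$ and $\epsilon_N=2$ for even $N$.

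**Theorem 2.** *For every $N\ge1$,*

$$|\mathcal Q|-|\mathcal P|=4\sum_{\substack{1\le n\le N\\ n\equiv N\ (\mathrm{mod}\ 2)}}(N-n+2)\,G(n)+R_N,\tag{4}$$

*where $R_N=N^2-1$ for odd $N$ and $R_N=N^2+N/2+1$ for even $N$. Consequently,*

$$1-\frac{|\mathcal P|}{|\mathcal Q|}=\frac{40\,\epsilon_N}{\pi^2}\,\frac{\ln N}{N^2}+O\!\left(\frac1{N^2}\right).\tag{5}$$

*If PA is replaced by any $(A,RA)$-measure, then (5) holds as a lower bound.*

Identical and symmetric pairs contribute only $O(N^{-2})$ to (5). Thus almost all unseparated pairs come from different factorizations of one product. Their share is asymptotically twice as large for even $N$ as for odd $N$.

### 3.2 A Tight Bound on the Number of Values of PA

Let $V(N)$ be the number of values of PA on $\mathcal T_N$, and put

$$\Lambda(x)=(\ln x)^{\delta}(\ln\ln x)^{3/2},\qquad \delta=1-\frac{1+\ln\ln2}{\ln2}=0.08607\ldots$$

**Theorem 3.** *We have*

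$$V(N)\asymp\frac{N^3}{\Lambda(N)}.\tag{6}$$

*Moreover, every $(A,RA)$-measure takes at most $\bigl(1+O((\ln N)^{-1/40})\bigr)V(N)$ values on $\mathcal T_N$. All implied constants are absolute.*

Theorem 3 is our main result. It places PA far above accuracy, with $N+1$ values, and the F-measure $2a/(2a+L)$, with $O(N^2)$ values. It also shows that the single number PA has asymptotically as many values as the pair $(A,RA)$.

On the other hand, $V(N)=o(|\mathcal T_N|)$. A rule that reconstructs a table from its exact PA value is correct for at most one table per value. For a uniformly random table, the best success probability therefore has order $1/\Lambda(N)$ and tends to zero. Reporting the accuracy as well improves it only by a factor $1+o(1)$.

### 3.3 The Ties of a Typical Table

The preceding counts could be dominated by exceptional tables. To describe a typical one, let $D(T)$ be the number of tables with the same PA as $T$. Let $D_0(T)$ be the number with the same pair $(A,RA)$.

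**Theorem 4.** *Let $T$ be uniform on $\mathcal T_N$. Then $D(T)/D_0(T)\to1$ in probability, and*

$$\frac{\ln D(T)-(\ln4-1)\ln\ln N}{\ln2\,\sqrt{2\ln\ln N}}\tag{7}$$

*converges in distribution to a standard normal variable.*

Theorem 4 shows that Theorem 1 cannot be strengthened from almost all pairs to almost all tables. Almost every table is tied with $(\ln N)^{0.386\ldots+o(1)}$ others, and almost all of these ties are shared by every $(A,RA)$-measure.

## 4 Discrimination Beyond the Limit of PA

### 4.1 Changing the Consistency Measure

One may apply (1) to a measure other than accuracy. For a broad family of linear-fractional measures, this does not improve the order in (6).

**Theorem 5.** *Let $CM=\psi_1/\psi_2$, where $\psi_1,\psi_2$ are linear forms in $(a,b,c,d)$ with fixed rational coefficients. Suppose that $\psi_2$ depends only on the row and column totals and that $C_{\max}$ is a fixed rational number. Then $PCM$ takes $O(N^3/\Lambda(N))$ values on the tables where it is defined. The implied constant depends on $CM$.*

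The family contains precision, recall, accuracy with fixed rational error costs, and $F_\beta$ with rational $\beta^2$. It does not contain the balanced accuracy $(a/N_++d/N_-)/2$, whose pure version is Youden's index $J=a/N_+-b/N_-$ [11].

**Theorem 6.** *The index $J$ takes $\gg N^3/(\ln\ln N)^4$ values on the tables with $0<N_+<N$.*

Hence the framework (1) contains a measure whose number of values exceeds $V(N)$ by a factor $(\ln N)^{\delta+o(1)}$. By (6), no measure can gain a higher power of $\ln N$.

### 4.2 Fixing the Class Distribution

Classifiers evaluated on one test set share the same $N_+$. If $N_+=N/2$, then $PA=2A-1$ and PA adds nothing to accuracy [1]. Otherwise, a greatest common divisor bounds the number of ties.

**Theorem 7.** *Fix $0<N_+<N$ with $N_+\ne N_-$, and let $g=\gcd(|N_+-N_-|,\,N_+N_-)$. Among the $(N_++1)(N_-+1)$ tables with these column totals:*

1. *no two have both the same A and the same PA;*
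2. *at most $27Ng$ share their PA value with another one.*

*The order $Ng$ is attained when $N=3N_+$. In all of $\mathcal T_N$, at most $N^{2+o(1)}$ tables share both $N_+$ and PA with another table.*

For example, with $k$ positive and $2k$ negative instances, a constant fraction of the tables are tied. One more negative instance makes $g=1$ and lowers this fraction to $O(1/k)$. Theorems 4 and 7 together show that an exact PA value almost always determines a uniformly random table when $N_+$ is known, and almost never when only $N$ is known.

## 5 Conclusion and Future Work

We have determined how many equal-accuracy pairs PA fails to separate, the order of its number of values, and the limit law of its ties. In each respect, PA is asymptotically optimal among functions of accuracy and random accuracy. Its remaining loss comes from the product of the margins in the random accuracy.

These results concern exact ties and give every table equal weight. The logarithmic factors grow slowly, so they set a theoretical limit and do not argue against using PA at ordinary sample sizes. An asymptotic formula for $V(N)$, and a matching lower bound in Theorem 7 for general $N_+$, are left for future work.

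## Supplementary Material

### A. Notation and Cited Results

Put $\lambda=\ln\ln N$. In asymptotic arguments, $N$ is sufficiently large. The letter $\ell$ always denotes a prime. The functions $\omega$ and $\Omega$ count prime factors without and with multiplicity, and a subscript on $\Omega$ restricts the primes counted. We write $\tau$ for the number of divisors and $\varphi$ for Euler's function.

**(F1) Ford [8].** Let $H(x,y)$ count the positive integers up to $x$ with a divisor in $(y,2y]$. There are positive constants $c_1,c_2,y_0$ such that

$$c_1\frac{x}{\Lambda(y)}\le H(x,y)\le c_2\frac{x}{\Lambda(y)}\qquad(y_0\le y\le\sqrt x).$$

The number of distinct products of two positive integers up to $x$ is $\asymp x^2/\Lambda(x)$.

**(F2) Halberstam and Richert [12], see also [9].** Uniformly for multiplicative functions $0\le f\le1$ and $x\ge1$,

$$\sum_{n\le x}f(n)\ll x\exp\Bigl(-\sum_{\ell\le x}\frac{1-f(\ell)}{\ell}\Bigr).$$

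**(F3) Erdős and Kac [13].** For $n$ uniform on $\{1,\dots,M\}$, the variable $(\omega(n)-\ln\ln M)/\sqrt{\ln\ln M}$ is asymptotically standard normal. The same holds for $\Omega$, since $\Omega-\omega$ has bounded mean.

We also use the standard estimates

$$\sum_{\ell\le x}\frac1\ell=\ln\ln x+O(1),\qquad \sum_{n\le x}\tau(n)\ll x\ln x\qquad(x\ge2),$$

$$\tau(n)=n^{o(1)},\qquad \sum_{f\mid n}\frac1f\le\frac n{\varphi(n)}\ll\ln\ln(n+2).$$

Finally, taking $g=\gcd(z_1,z_3)$ gives the classical fact that each positive integer solution of $z_1z_2=z_3z_4$ has a unique representation

$$(z_1,z_2,z_3,z_4)=(gr,\,hs,\,gs,\,hr),\qquad \gcd(r,s)=1,\tag{8}$$

in positive integers $g,h,r,s$.

### B. Proof of Lemma 1

Put $x=a-d$ and $y=c-b$, so that $u=x+y$ and $v=x-y$. Tables correspond bijectively to integer triples $(L,x,y)$ with

$$|x|\le N-L,\quad |y|\le L,\qquad x\equiv N-L,\quad y\equiv L\pmod 2.\tag{9}$$

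Given integers $x,y$ with $x+y\equiv N \pmod 2$ and $|x|+|y|\le N$, the admissible values of $L$ are $|y|,|y|+2,\dots,N-|x|$. Since $|x|+|y|=\max\{|u|,|v|\}$, the counting statements follow.

Substituting $p=(1+u/N)/2$ and $q=(1+v/N)/2$ into (2) gives the formulas for RA and PA. The equality $uv=N^2$ forces $|x|=N$ and hence $L=0$. ∎

### C. Proof of Theorem 2

Let $E(N)$ be the number of ordered pairs of tables with the same $(A,RA)$. Such a pair consists of triples $(L,x,y)$ and $(L,x',y')$ satisfying (9) and $x^2-y^2=x'^2-y'^2$. Introduce the integer vector

$$z=\Bigl(\frac{x+x'}2,\ \frac{x-x'}2,\ \frac{y+y'}2,\ \frac{y-y'}2\Bigr).$$

The equation becomes $z_1z_2=z_3z_4$. Conditions (9) for both triples say that $N-L-|z_1|-|z_2|$ and $L-|z_3|-|z_4|$ are nonnegative and even. Thus a solution $z$ with $\|z\|_1=n$ admits $(N-n)/2+1$ values of $L$ if $n\le N$ and $n\equiv N\pmod2$, and none otherwise.

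We count the solutions of norm $n\ge1$. Those with $z_1z_2=z_3z_4=0$ number $16(n-1)+8$. The others arise from positive solutions by eight choices of signs. In (8), the norm is $(g+h)(r+s)$. Since $G(n)=\sum_{jk=n}j\varphi(k)$, the number of positive solutions is

$$\sum_{jk=n,\ k\ge2}(j-1)\varphi(k)=G(n)-2n+1.$$

The total is therefore $8G(n)$. Including $z=0$, we obtain

$$E(N)=4\sum_{\substack{1\le n\le N\\ n\equiv N\ (\mathrm{mod}\ 2)}}(N-n+2)G(n)+\Bigl(\frac N2+1\Bigr)\mathbb I[N\text{ even}].$$

For a common $L\ge1$, equality of PA is equivalent to equality of RA. For $L=0$, all $(N+1)^2$ pairs have equal PA, and $2(N+1)-\mathbb I[N\text{ even}]$ of them have equal RA. Adding the difference to $E(N)$ gives (4).

The identity $\varphi(k)/k=\sum_{f\mid k}\mu(f)/f$, where $\mu$ is the Möbius function, gives

$$\sum_{k\le t}\frac{\varphi(k)}{k^2}=\frac6{\pi^2}\ln t+O(1),\qquad \sum_{k\le t,\ k\text{ odd}}\frac{\varphi(k)}{k^2}=\frac4{\pi^2}\ln t+O(1).$$

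The positive integers up to $t/k$ sum to $t^2/(2k^2)+O(t/k)$, and the odd ones sum to $t^2/(4k^2)+O(t/k)$. Hence, up to $O(t^2)$, the sum of $G(n)$ over $n\le t$ is $3\pi^{-2}t^2\ln t$, of which odd $n$ contribute $\pi^{-2}t^2\ln t$. Therefore

$$S(t):=\sum_{\substack{1\le n\le t\\ n\equiv N\ (\mathrm{mod}\ 2)}}G(n)=\frac{\epsilon_N}{\pi^2}t^2\ln t+O(t^2).$$

Both $E(N)$ and $|\mathcal Q|-|\mathcal P|$ thus equal

$$4\int_1^NS(t)\,dt+O(N^2\ln N)=\frac{4\epsilon_N}{3\pi^2}N^3\ln N+O(N^3).$$

Dividing by $|\mathcal Q|=\sum_{L=0}^N(L+1)^2(N-L+1)^2=N^5/30+O(N^4)$ proves (5). Every $(A,RA)$-measure ties all pairs counted by $E(N)$, which proves the last assertion. ∎

### D. Proof of Theorem 3

Let $\mathcal W$ be the set of pairs $(L,uv)$ arising from tables, and let $W=|\mathcal W|$. Every $(A,RA)$-measure, including PA, takes at most $W$ values. We prove

$$W\asymp\frac{N^3}{\Lambda(N)},\qquad W-V(N)\le N^3(\ln N)^{-\eta+o(1)},\tag{10}$$

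where $\eta=2-e\ln2=0.11583\ldots$ This suffices because $\eta-\delta>1/40$.

**Step 1: the order of $W$.** The upper bound follows from the second part of (F1). For the lower bound, the parity condition in Lemma 1 requires products of odd numbers.

Fix an integer $k\ge1$ with $c_12^k\ge4c_2(k+1)$, and put $y=N/2^{k+2}$. At least $c_12^ky^2/\Lambda(y)$ integers $n\le2^ky^2$ have a divisor in $(y,2y]$. If such an $n$ is divisible by $2^k$, then $n/2^k\le y^2$ has a divisor in $(y/2^i,2y/2^i]$ for some $0\le i\le k$. The number of these $n$ is at most

$$\sum_{i=0}^kH(y^2,y/2^i)\le\frac{2c_2(k+1)y^2}{\Lambda(y)}\le\frac{c_12^ky^2}{2\Lambda(y)}.$$

On the remaining integers, the map to the odd part is at most $k$-to-one. Each of them is a product of two integers not exceeding $2^ky=N/4$. Hence there are $\gg N^2/\Lambda(N)$ distinct products $ij$ with odd $1\le i,j\le N/4$.

By Lemma 1, each pair $(u,v)=(\epsilon_Ni,\epsilon_Nj)$ occurs with at least $N/4$ values of $L$. This proves the first part of (10).

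**Step 2: products with few prime factors.** Let $\mathcal S$ be the set of primes $\ell\nmid N$ with $\ln N<\ell\le N^{1/\lambda^2}$. At most $\ln N$ primes exceeding $\ln N$ divide $N$, so

$$\sigma:=\sum_{\ell\in\mathcal S}\frac1\ell=\lambda-3\ln\lambda+O(1)\le\lambda.$$

Put $K=\lceil e\lambda/2\rceil$. Call an integer *rich* if at least $K$ primes of $\mathcal S$ divide it, and *poor* otherwise. In particular, zero is rich.

Only $O(N^2/\ln N)$ nonzero integers in $[-N^2,N^2]$ are divisible by the square of a prime in $\mathcal S$. Every other poor product $uv$ satisfies $\Omega_{\mathcal S}(|u|)+\Omega_{\mathcal S}(|v|)<K$. With $z=e/4<1$, (F2) bounds the number of these products by

$$4z^{-K}\Bigl(\sum_{n\le N}z^{\Omega_{\mathcal S}(n)}\Bigr)^2\ll N^2z^{-K}e^{-2(1-z)\sigma}=N^2(\ln N)^{-\eta+o(1)}.$$

Let $\mathcal W'$ consist of the pairs $(L,n)\in\mathcal W$ with $L\ge1$ and $n$ rich. There are at most $N+1$ pairs with $L=0$, so

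$$W-|\mathcal W'|\le N^3(\ln N)^{-\eta+o(1)}.\tag{11}$$

**Step 3: two shifted integers are rarely both rich.** Fix integers $1\le r<s\le\ln N$. We claim that

$$\#\{1\le t\le 2N^2/s:\ N^2-st\text{ and }N^2-rt\text{ are rich}\}\ll\frac{N^2}{s}(\ln N)^{-\eta}.\tag{12}$$

Let $j=K-\lceil\lambda\rceil$, and let $f,f'$ range over products of $j$ distinct primes of $\mathcal S$. Every $t$ counted in (12) satisfies

$$f\mid N^2-st,\qquad f'\mid N^2-rt\tag{13}$$

for at least $\binom Kj^2$ pairs $(f,f')$.

If (13) holds, then $f$ and $f'$ are coprime. Indeed, a common prime would divide $(s-r)t$. As it exceeds $s-r$, it would divide $t$ and then $N$, which is excluded.

The primes of $\mathcal S$ do not divide $rs$, so (13) confines $t$ to one residue class modulo $ff'$. Since $ff'\le N^{2j/\lambda^2}\le N^2/s$, there are at most $3N^2/(sff')$ solutions. Also, $\sum_f1/f\le\lambda^j/j!$. The left side of (12) is therefore at most

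$$\frac{3N^2}{s}\left(\frac{\lambda^j}{j!\binom Kj}\right)^2=\frac{3N^2}{s}\prod_{i=\lceil\lambda\rceil+1}^{K}\Bigl(\frac\lambda i\Bigr)^2\ll\frac{N^2}{s}\exp\Bigl(-2\lambda\int_1^{e/2}\ln x\,dx\Bigr).$$

The integral equals $\eta/2$, which proves (12).

**Step 4: the division merges few pairs.** Call $(L,n)\in\mathcal W'$ *redundant* if some $(L',n')\in\mathcal W'$ with $L'<L$ gives the same PA. By (3), pairs that are not redundant give distinct PA values.

For a redundant pair, write $L'/L=r/s$ in lowest terms, so that $r<s$. By (3), there is a positive integer $t$ with

$$s\mid L,\qquad N^2-n=st,\qquad N^2-n'=rt.$$

For given $s$, there are at most $N/s$ choices of $L$ and $2N^2/s$ choices of $t$. We use this bound for $s>\ln N$, and (12) for smaller $s$. The number of redundant pairs is then

$$\ll\sum_{s>\ln N}\frac{N^3}{s^2}+\sum_{s\le\ln N}\sum_{r<s}\frac{N^3}{s^2}(\ln N)^{-\eta}\ll\lambda N^3(\ln N)^{-\eta}.$$

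Together with (11), this proves the second part of (10). ∎

### E. Proof of Theorem 4

We write *w.h.p.* for "with probability tending to one". By Lemma 1, each pair $(u,v)$ has probability $O(N^{-2})$. Thus $n=|uv|$ is nonzero w.h.p., and any property of all but $o(N^2)$ pairs in $\{1,\dots,N\}^2$ holds w.h.p. for $(|u|,|v|)$.

**Step 1: the prime factors of $n$.** The number of tables with margins $(u,v)$ equals the number of $M\equiv N\pmod2$ with $\max\{|u|,|v|\}\le M\le N$. We can therefore generate $(u,v)$ in two stages. First choose $0\le M\le N$ of this parity with probability proportional to $(M+1)^2$. Then choose $u$ and $v$ independently and uniformly from $\{-M,-M+2,\dots,M\}$.

W.h.p. $M\ge\sqrt N$, so that $\ln\ln M=\lambda+O(1)$. Statement (F3) holds for even integers because $\Omega(2i)=\Omega(i)+1$, and then for odd integers by subtraction. Conditional independence gives

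$$\frac{\Omega(n)-2\lambda}{\sqrt{2\lambda}}\ \xrightarrow{d}\ \mathcal N(0,1).\tag{14}$$

The mean of $\Omega(uv)-\omega(uv)$ over $\{1,\dots,N\}^2$ is at most $\sum_\ell\bigl(2\sum_{i\ge2}\ell^{-i}+\ell^{-2}\bigr)=O(1)$. Hence $\Omega(n)-\omega(n)\le\ln\lambda$ w.h.p.

**Step 2: a lower bound on $D_0$.** Group the tables by $(L,uv)$, so that the group of $T$ has size $D_0(T)$. The number of tables with $n\ne0$ and $D_0<2^{\omega(n)}/(\lambda\ln N)$ is at most

$$2(N+1)\sum_{n\le N^2}\frac{\tau(n)}{\lambda\ln N}\ll\frac{N^3}\lambda.$$

Thus $D_0\ge2^{\omega(n)}/(\lambda\ln N)$ w.h.p.

**Step 3: an upper bound on $D_0$.** We use a weighted count of the kind found in [9], [10]. In this step $1\le u,v\le N$. Call $(u,v)$ *regular* if

$$2^{\Omega_{>y}(uv)}\ge\frac{\ln N}{\lambda\ln y}\qquad\text{for all }2\le y\le N.\tag{15}$$

Put $t_i=N^{2^{-i}}$ for $i\ge0$. If (15) fails at some $y\in(t_{i+1},t_i]$, then $t_i\ge2$ and $2^{\Omega_{>t_i}(uv)}<2^{i+1}/\lambda$. For such $i$, we have $\sum_{t_i<\ell\le N}1/\ell=i\ln2+O(1)$. By (F2), the number of irregular pairs is at most

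$$\sum_{i:\,t_i\ge2}\Bigl(\frac{2^{i+1}}\lambda\Bigr)^{1/2}\Bigl(\sum_{u\le N}2^{-\Omega_{>t_i}(u)/2}\Bigr)^2\ll\frac{N^2}{\sqrt\lambda}\sum_{i\ge0}2^{(\sqrt2-3/2)i}=o(N^2).$$

Let $\rho(n)$ count the representations $n=u'v'$ with $1\le u',v'\le N$. By (8), a solution of $uv=u'v'$ is determined by positive integers $g,h,r,s$ with $uv=ghrs$ and $\max\{g,h\}\max\{r,s\}\le N$.

Let $B=\lfloor\log_2N\rfloor+1$. Choose $1\le j\le B$ with $2^{j-1}\le\max\{r,s\}<2^j$. Then $g,h\le2^{B+1-j}$. Put $y_j=2^{\min\{j,B+1-j\}}$, which lies in $[2,N]$. Applying (F2) to each of the four variables gives

$$\sum_{r,s\le2^j}\ \sum_{g,h\le2^{B+1-j}}2^{-\Omega_{\le y_j}(ghrs)}\ll\frac{N^2}{(\ln y_j)^2}.$$

Using (15) with $y=y_j$, we obtain

$$\sum_{(u,v)\text{ regular}}\rho(uv)\,2^{-\Omega(uv)}\ll\sum_{j=1}^B\frac{\lambda\ln y_j}{\ln N}\cdot\frac{N^2}{(\ln y_j)^2}\ll\frac{\lambda^2N^2}{\ln N}.$$

By Markov's inequality, $\rho(n)\le\lambda^32^{\Omega(n)}/\ln N$ w.h.p. Since $D_0\le2\rho(n)$, Steps 1–3 give, w.h.p.,

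$$\ln D_0=\Omega(n)\ln2-\lambda+O(\ln\lambda).\tag{16}$$

By (14), the limit law (7) holds with $D_0$ in place of $D$.

**Step 4: ties with a different accuracy.** We return to signed $u,v$ and put $m=N^2-uv$. For $1\le f\le N$, the congruence $uv\equiv N^2\pmod f$ has at most $G(f)\le f\tau(f)$ solutions modulo $f$. The number of tables with $L\ge1$ and $\gcd(L,m)>\lambda$ is thus at most

$$\sum_{\lambda<f\le N}\frac Nf\Bigl(\frac{3N}f\Bigr)^2f\tau(f)=o(N^3).$$

Also, only $O(N^3/\lambda)$ tables have $L<N/\lambda$. So w.h.p. $T$ is *ordinary*, meaning that $L\ge N/\lambda$ and $\gcd(L,m)\le\lambda$.

Suppose that $T$ is ordinary and that $T'$ has the same PA but a different pair $(A,RA)$. By (3), $L'/L=m'/m=r/s$ for coprime positive integers $r\ne s$. Then $s\mid\gcd(L,m)$, so $s\le\lambda$ and $r\le\lambda^2$. Moreover,

$$(ru)v-(su')v'=(r-s)N^2.\tag{17}$$

For $k\ne0$, the equation $x_1y_1-x_2y_2=k$ has at most $24X^2\sum_{f\mid k}1/f$ integer solutions in $[-X,X]^4$. To see this, write $(x_1,x_2)$ as $f$ times a primitive vector of maximum norm $t$. Then $f\mid k$ and $t\le X/f$. There are at most $8t$ such vectors, and each allows at most $2X/t+1\le3X/t$ pairs $(y_1,y_2)$. Summing over $t$ and $f$ gives the bound.

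With $X=\lambda^2N$, equation (17) has $O(\lambda^5N^2)$ solutions for each $(r,s)$. The pair $(T,T')$ is determined by such a solution together with $r,s,L$. Hence

$$\sum_{T\text{ ordinary}}\bigl(D(T)-D_0(T)\bigr)\ll\lambda^8N^3.$$

It follows that $0\le D-D_0\le\lambda^9$ w.h.p. By (14) and (16), $D_0\ge(\ln N)^{1/3}$ w.h.p. Therefore $D/D_0\to1$ in probability, and (7) follows. ∎

### F. Proofs of Theorems 5 and 6

**Theorem 5.** Let $P=a+c$ and $Q=a+b$. Multiply the form $C_{\max}\psi_2-\psi_1$ by a positive integer to obtain

$$\psi=\gamma_0a+\gamma_1P+\gamma_2Q+\gamma_3N$$

with fixed integer coefficients. Random assignment preserves $P$, $Q$ and $\psi_2$, and gives $a$ the mean $PQ/N$. Hence $PCM=1-\psi/\bar\psi$, where $\bar\psi$ is $\psi$ with $a$ replaced by $PQ/N$.

If $\gamma_0=0$, then $PCM=0$ wherever it is defined. Otherwise,

$$\gamma_0N\bar\psi=(\gamma_0P+\gamma_2N)(\gamma_0Q+\gamma_1N)+(\gamma_0\gamma_3-\gamma_1\gamma_2)N^2.$$

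By (F1), $\bar\psi$ takes $O(N^2/\Lambda(N))$ values. Since $\psi$ takes $O(N)$ values, the result follows. ∎

**Theorem 6.** Choose $1\le N_+<N/2$ coprime to $N$. Then choose $1\le a\le N_+$ coprime to $N_+$, and $1\le b\le N_-$ coprime to $N_-$. The fraction

$$J=\frac{aN_--bN_+}{N_+N_-}$$

is in lowest terms. Its denominator determines $N_+$. Its numerator then determines $a$ modulo $N_+$ and $b$ modulo $N_-$. All these choices therefore give different values.

There are $\varphi(N)/2$ choices of $N_+$, so their sum is at least $\varphi(N)^2/8$. The number of values is at least

$$\sum_{N_+}\varphi(N_+)\varphi(N_-)\gg\frac N{\lambda^2}\sum_{N_+}N_+\gg\frac{N^3}{\lambda^4}.\qquad∎$$

### G. Proof of Theorem 7

Exchanging the names of the classes preserves A, PA and $g$. We may therefore assume that $\Delta=N_--N_+>0$. The table with $L=0$ is the only one with $PA=1$. For $L\ge1$, we have $u=-\Delta$ and $v=-\Delta+2(L-2c)$, so

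$$\frac{N^2-uv}{L}=2\Delta+4\,\frac{N_+N_--\Delta c}{L}.$$

Put $w=\Delta/g$ and $x=(N_+N_--\Delta c)/g$. Then $x$ is an integer coprime to $w$, and $x\ge N_+^2/g$. By (3), two tables are tied exactly when $x/L=x'/L'$. If also $L=L'$, then $c=c'$. This proves assertion 1.

Call a table *nonminimal* if it is tied with one having fewer errors. In that case, write $(x,L)=j(x_0,L_0)$ and $(x',L')=j'(x_0,L_0)$, with $\gcd(x_0,L_0)=1$ and $1\le j'<j$. We have

$$(j-j')x_0=w(c'-c),\qquad\gcd(x_0,w)=1.$$

Thus $w\mid j-j'$, which gives $j>\Delta/g$. Also $x_0$ divides the nonzero integer $c'-c$, which gives $x_0\le N_+$ and $j\ge N_+/g$. Since $N=\Delta+2N_+$, we obtain $N/(3g)\le j\le N$.

For given $j$, the condition $j\mid x$ forces $\gcd(j,w)=1$ and determines $c$ modulo $j$. The condition $j\mid L$ then determines $b$ modulo $j$. Using $\sum_{j\ge t}j^{-2}\le2/t$, the number of nonminimal tables is at most

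$$\sum_{N/(3g)\le j\le N}\Bigl(\frac{N_+}j+1\Bigr)\Bigl(\frac{N_-}j+1\Bigr)\le\frac{9N^2}4\sum_{j\ge N/(3g)}\frac1{j^2}\le\frac{27}2Ng.$$

By assertion 1, at least half of the tied tables are nonminimal. This proves assertion 2.

For sharpness, let $N_+=k$ and $N_-=2k$. Then $g=k$ and $x=2k-c$, and the tables correspond to the integer pairs $(x,L)$ with $k\le x\le2k$ and $2k\le x+L\le4k$. Take any integers $i,j$ with $k/3\le i\le k/2$ and $2k/3\le i+j\le k$. The pairs $(3i,3j)$ and $(4i,4j)$ describe distinct tied tables. This gives at least $k^2/18-O(k)\gg Ng$ tied tables.

Finally, the cases $N_+\in\{0,N/2,N\}$ contain $O(N^2)$ tables. In every other case, $g$ divides both $|N_+-N_-|$ and $(N_+-N_-)^2+4N_+N_-=N^2$. Therefore

$$\sum_{N_+}27Ng\le54N\sum_{\Delta=1}^N\gcd(\Delta,N^2)\le54N^2\tau(N^2)=N^{2+o(1)}.\qquad∎$$
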